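# LIMITS ON THE ACCELERATION OF AN AFFINE-SCALING INTERIOR-POINT METHOD FOR CONTINUOUS KNAPSACK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine-scaling algorithm (ASL) of Gonzalez-Lima, Hager, and Zhang is compared with gradient projection on smooth, strongly convex problems with condition number at most $\kappa$ and unrestricted dimension. For unit steps and Hessian parameters fixed in advance, the least number of ASL iterations that always halves the distance to the solution is shown to lie between $c\kappa^{1/1.27}$ and $C\kappa^\beta$, for some $\beta<1$. Thus ASL can be accelerated by a power of $\kappa$, but it cannot attain the silver complexity $O(\kappa^{1/1.2715\ldots})$ of gradient projection. When $\kappa$ is large, the worst-case error of ASL with the silver parameters grows exponentially. A further lower bound allows arbitrary adaptive parameters and line searches. A quadratic problem and a starting point are given for which gradient projection terminates in two iterations, while ASL needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ iterations to reach relative accuracy $\epsilon\le\kappa^{-2}$, provided the dimension is at least of this order.

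**Key words.** interior-point, affine-scaling, gradient projection, lower bounds, silver stepsizes, linear convergence

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

In this paper we ask how much can be gained by tuning the affine-scaling algorithm ASL of Gonzalez-Lima, Hager, and Zhang [7] for the problem

$$\min\ f(\mathbf x)\quad\text{subject to }\mathbf x\in\mathcal F=\{\mathbf x\in\mathbb R^n:\mathbf x\ge\mathbf 0,\ \mathbf a^{\mathsf T}\mathbf x=b\},\tag{1.1}$$

where $\mathbf a\ne\mathbf 0$. From a feasible $\mathbf x_1>\mathbf 0$, the algorithm computes

$$\mathbf x_{k+1}=\mathbf x_k+s_k\mathbf d_k,\qquad d_{ki}=-\frac{G_{ki}}{\lambda_k+G_{ki}^+/x_{ki}},\qquad \mathbf G_k=\nabla f(\mathbf x_k)-\mu_k\mathbf a.\tag{1.2}$$

Here $\lambda_k>0$, $s_k\in(0,1]$, and $\mu_k$ is the unique scalar for which $\mathbf a^{\mathsf T}\mathbf d_k=0$. All iterates are feasible and positive [7, Propositions 2.1 and 2.2]. Gradient projection uses instead the direction $\Pi_{\mathcal F}(\mathbf x_k-\nabla f(\mathbf x_k)/\lambda_k)-\mathbf x_k$.

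ASL extends the box-constrained method of [9]. With a nonmonotone line search, it converges R-linearly for strongly convex $f$ under nondegeneracy assumptions [7, Theorem 5.3]. The unit step version, where $s_k=1$, is analyzed locally in [10]. In the experiments of [7], ASL with a cyclic Barzilai–Borwein (BB) [3] choice of $\lambda_k$ took fewer iterations than the gradient projection method of Dai and Fletcher [6] in 33 of 36 cases. This suggests two questions. How far can the linear rate be improved through the choice of $\lambda_k$? Can ASL always be tuned to keep pace with gradient projection?

Let $\mathcal P(\kappa)$ be the class of problems (1.1), of any dimension, for which $\nabla f$ is 1-Lipschitz on $\mathbb R^n$ and $f-\|\cdot\|^2/(2\kappa)$ is convex. A *schedule* is a finite list of positive numbers $t_k$, selected before the problem is known and applied with $\lambda_k=1/t_k$ and $s_k=1$. Let $N(\kappa)$ be the least length $N$ of a schedule for which ASL satisfies

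$$\|\mathbf x_{N+1}-\mathbf x^*\|\le\tfrac12\|\mathbf x_1-\mathbf x^*\|\tag{1.3}$$

for every problem in $\mathcal P(\kappa)$ and every feasible $\mathbf x_1>\mathbf 0$.

For gradient projection, the benchmark is the silver schedule of Altschuler and Parrilo [1]:

$$t_k=1+\rho^{\iota(k)-1},\qquad\rho=1+\sqrt2,\tag{1.4}$$

where $2^{\iota(k)}$ is the largest power of 2 dividing $k$. Bok and Altschuler [4, Theorem 1] prove that, for convex $f$ with 1-Lipschitz gradient and $N+1$ a power of 2, gradient projection with (1.4) satisfies

$$f(\mathbf x_{N+1})-f(\mathbf x^*)\le\frac{\rho\,\|\mathbf x_1-\mathbf x^*\|^2}{4\sqrt2\,N^{\log_2\rho}},\qquad\log_2\rho=1.27155\ldots.\tag{1.5}$$

Hence it achieves (1.3) in $O(\kappa^{1/\log_2\rho})$ iterations. Following work of Ma and Chen [13], Ye and Liu [15] showed that the silver exponent is optimal for unconstrained gradient descent; see also [11] and, for strongly convex functions, [12]. Unconstrained examples also limit ASL, since the bounds can be placed far away, but they cannot distinguish it from gradient projection.

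Our main result is that there are absolute constants $c,C>0$ and $\beta<1$ such that

$$c\,\kappa^{1/1.27}\le N(\kappa)\le C\kappa^\beta\qquad\text{for all }\kappa\ge1.\tag{1.6}$$

The lower bound exceeds the silver complexity by a power of $\kappa$. The power is small, but it has a large consequence: every fixed multiple of (1.4) is exponentially unstable for ASL in the worst case, once $\kappa$ is large. The upper bound shows that a different schedule still improves polynomially on the order $\kappa$ required when $\lambda_k\equiv1$. We also give a quadratic example that separates the two methods for all choices of $\lambda_k$ and $s_k$, including the implementation in [7].

The paper is arranged as follows. Section 2 gives an identity for the ASL step on which all the results depend, and section 3 contains the quadratic example. Section 4 adapts a construction of Ye and Liu to ASL. Section 5 proves the lower bound in (1.6) and the instability of (1.4). Section 6 proves the upper bound.

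**Notation.** We write $t^+=\max\{0,t\}$ and $t^-=(-t)^+$. Gradients are column vectors, $\|\cdot\|$ is the Euclidean norm, and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. The vector of ones is $\mathbf 1$, and $\mathbf x^*$ is the solution of (1.1).

## 2. Properties of the ASL step.

An ASL step is a gradient step for the Lagrangian plus an excess that is never negative.

**Proposition 2.1.** *Let $\mathbf d$ be the direction (1.2) at $\mathbf x>\mathbf 0$ for $\lambda=1/t$, and let $\mathbf p=s\mathbf d$ with $s\in(0,1]$. Then*

$$\mathbf p=-st\mathbf G+\mathbf e,\qquad e_i=\frac{s\,(d_i^-)^2}{x_i+d_i}\ge\frac{(p_i^-)^2}{x_i+p_i}\ge0.\tag{2.1}$$

*Proof.* If $G_i\le0$, then $d_i=-tG_i\ge0$ and $e_i=0$. If $G_i>0$, then $-x_i<d_i<0$, and (1.2) gives $tG_i(x_i+d_i)=-d_ix_i$. Hence $d_i+tG_i=d_i^2/(x_i+d_i)$. The inequality follows from $p_i^2\le sd_i^2$ and $x_i+p_i\ge x_i+d_i$. □

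Our examples have the form

$$\mathbf x=(\mathbf w,\mathbf w'),\qquad f(\mathbf x)=F(\mathbf w)+F(\mathbf w'),\qquad\mathbf a=(\mathbf 1,-\mathbf 1),\qquad b=0,\tag{2.2}$$

with $\mathbf w=\mathbf w'$ initially. By symmetry and uniqueness, $\mu_k=0$ and the two halves stay equal. It therefore suffices to follow $\mathbf w$, with $\mathbf G=\nabla F(\mathbf w)$. A unit step is then

$$w_i\leftarrow U_t(w_i,\partial_iF(\mathbf w)),\qquad U_t(x,g)=\begin{cases}x-tg&\text{if }g\le0,\\ x^2/(x+tg)&\text{if }g>0.\end{cases}\tag{2.3}$$

We also use (2.3) when $x=0$. On $[0,\infty)\times\mathbb R$, the map $U_t$ is positively homogeneous, nondecreasing in $x$, and nonincreasing in $g$. Direct calculation gives

$$|U_t(x,g)-U_t(x',g')|\le|x-x'|+t|g-g'|,\tag{2.4}$$

$$\frac1{x-U_t(x,g)}=\frac1{tg}+\frac1x\qquad\text{for }x,g>0.\tag{2.5}$$

## 3. A lower bound for all parameter choices.

Since the excess in (2.1) has a fixed sign, later excesses cannot cancel it. We let it accumulate in a tridiagonal quadratic of the type used by Nesterov [14, section 2.1].

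**Theorem 3.1.** *Let $\kappa\ge9$, $m\ge1$, and $q=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. There is a quadratic problem (1.1) with $n=2m+4$ and Hessian eigenvalues in $[1,\kappa]$, and a feasible $\mathbf x_1>\mathbf 0$, with the following properties.*

(a) *Every point with $f(\mathbf x)\le f(\mathbf x_1)$ satisfies $\mathbf x\ge\mathbf 1$.*

(b) *Gradient projection with unit steps, any $\lambda_1\ge1$, and the BB value of $\lambda_2$ reaches $\mathbf x^*$ within two iterations.*

(c) *For all choices of $\lambda_j>0$ and $s_j\in(0,1]$, the ASL iterates satisfy*

$$\frac{f(\mathbf x_{k+1})-f(\mathbf x^*)}{f(\mathbf x_1)-f(\mathbf x^*)}\ge\min\left\{\frac18,\ \frac{\kappa-1}{2^{13}k^5q^{2k}}\right\},\qquad1\le k\le m.\tag{3.1}$$

*Proof.* In (2.2), write $\mathbf w-3\cdot\mathbf 1=\mathbf z=(z',z'',z_1,\dots,z_m)$. Put $z_0=(z'+z'')/2$ and $\gamma=(\kappa-1)/4$, and define

$$2F(\mathbf w)=\mathbf z^{\mathsf T}\mathbf H\mathbf z=\|\mathbf z\|^2+\gamma\sum_{j=1}^m(z_{j-1}-z_j)^2.$$

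The sum is at most $4\|\mathbf z\|^2$, so the eigenvalues of $\mathbf H$ lie in $[1,\kappa]$. We start at $\mathbf z=(1,-1,0,\dots,0)$, an eigenvector with eigenvalue 1.

Since $f(\mathbf x_1)=2$, the level set lies within distance 2 of $\mathbf x^*=3\cdot\mathbf 1$. This gives (a). The first gradient projection step multiplies $\mathbf z$ by $1-1/\lambda_1$. The BB parameter is the Rayleigh quotient of this step, so $\lambda_2=1$, and (b) follows.

For (c), let $\mathbf v=(1,1,v_1,\dots,v_m)$, where

$$v_0=1,\qquad v_1=1+2/\gamma,\qquad v_{j+1}=(2+1/\gamma)v_j-v_{j-1}.$$

All components of $\mathbf H\mathbf v$ except the last vanish. We have $2+1/\gamma=q+1/q$, and $v_1\le q$ since $\kappa\ge9$. By induction, $1\le v_j/v_{j-1}\le q$, so $1\le v_j\le q^j$.

After $i$ iterations, $z_j=0$ for all $j\ge i$, because a component with zero derivative does not move. Hence $\mathbf v^{\mathsf T}\mathbf H\mathbf z=0$ during the first $m$ iterations. By (2.1), each of these iterations increases $\mathbf v^{\mathsf T}\mathbf z$ by $\mathbf v^{\mathsf T}\mathbf e$, which is at least the excess in the first component. Initially $\mathbf v^{\mathsf T}\mathbf z=0$.

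Now let $\mathbf z$ be the error after $k\le m$ iterations, and let $Q=\mathbf z^{\mathsf T}\mathbf H\mathbf z$. The left side of (3.1) is $Q/2$, so we may assume that $Q\le1/4$. The first component of $\mathbf w$ has then moved from 4 to at most $7/2$. The steps following the last iterate at which it is at least 4 all end below 4, and their decreases sum to at least $1/2$. By (2.1) and the Schwarz inequality,

$$\mathbf v^{\mathsf T}\mathbf z\ge\frac{(1/2)^2}{4k}=\frac1{16k}.$$

On the other hand, $z_k=0$ implies that $|z_j|\le\sqrt{kQ/\gamma}$ for $0\le j<k$. Therefore

$$\mathbf v^{\mathsf T}\mathbf z=2z_0+\sum_{j=1}^{k-1}v_jz_j\le2kq^k\sqrt{kQ/\gamma}.$$

Together these give $Q\ge\gamma/(2^{10}k^5q^{2k})$, which proves (3.1). □

*Remark.* By (a), the solution is interior, so the nondegeneracy and multiplier uniqueness conditions of [7, Theorem 5.3] hold. Suppose that relative accuracy $\epsilon\le\kappa^{-2}$ is reached at an iteration $k\le m$, and put $y=k/\sqrt\kappa$. Since $q^{2k}\le e^{6y}$ and $\kappa^{3/2}\le\epsilon^{-3/4}$, (3.1) yields $y^5e^{6y}\ge2^{-14}\epsilon^{-1/4}$. Hence $k=\Omega(\sqrt\kappa\log(1/\epsilon))$.

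## 4. A test function in two variables.

Theorem 3.1 uses a special starting point. To compare worst-case rates, we build a function in which a long step transfers the error from one variable to the next.

The circular arc below, the backward construction of the trajectory, and the transfer property are taken from Ye and Liu [15], who treat unconstrained gradient descent. We modify their construction to accommodate (2.3) and strong convexity. The main change is that the decreasing variable is placed near its bound, where ASL slows down.

Throughout this section and the next, $\varepsilon=10^{-4}$ and

$$B=\varepsilon^{-4/\varepsilon},\qquad K=8B/\varepsilon^2,\qquad T_0=2B/\varepsilon^3,\qquad\sigma_0=\varepsilon^2e^{-2T_0}/8.$$

**Lemma 4.1.** *Let $\tau_1,\dots,\tau_m>0$ have sum $R$, where $m\ge0$. Let $\tau_{m+1}\ge K$, and let $\sigma>0$ satisfy $\sigma(K+R)\le\sigma_0$. There exist $\Theta>0$ and a convex $h:\mathbb R^2\to[0,\infty)$ with 1-Lipschitz gradient for which the following holds. If $(X_j,Y_j)$ are the iterates (2.3) for $h+\frac\sigma2(X^2+Y^2)$, with steps $\tau_j$ and $(X_1,Y_1)=(\Theta,0)$, then*

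(a) *$h(X,Y)=0$ whenever $X\le\max\{\varepsilon\Theta,X_{m+2}\}$ and $Y\ge0$;*

(b) *$Y_{m+2}\ge(1-3\varepsilon)\tau_{m+1}$, and $Y_j\le\varepsilon Y_{m+2}$ for $j\le m+1$;*

(c) *$X_{m+1}\le K+1+2\varepsilon R$, and $X_{j+1}\ge X_j^2/(X_j+\tau_j)$ for $j\le m$.*

*Proof.* **Step 1: the function.** Put $\omega_0=\arcsin\varepsilon$, $\omega_1=\arccos\varepsilon$, and $\mathbf p(\omega)=(\sin\omega,\cos\omega-\varepsilon)$. Let $\mathcal C$ be the convex hull of $\mathbf 0$ and the arc $\mathbf p([\omega_0,\omega_1])$, and define

$$\phi(u,v)=\max_{\mathbf p\in\mathcal C}\left\{p_1u+p_2(v-\varepsilon)-\tfrac12\|\mathbf p\|^2\right\}.$$

This function is convex and nonnegative, and $\nabla\phi(u,v)=\Pi_{\mathcal C}(u,v-\varepsilon)$. Moreover,

$$\nabla\phi(u,v)=\mathbf p(\omega)\quad\text{if }v\ge1,\ u=v\tan\omega,\ \omega\in[\omega_0,\omega_1],\tag{4.1}$$

$$\nabla\phi(u,v)=(\sin\omega_1,0)\quad\text{if }v\ge1,\ u\ge v\tan\omega_1,\tag{4.2}$$

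$$\phi(u,v)=0\quad\text{if }v\le B,\ u\le-B/\varepsilon.\tag{4.3}$$

For (4.1), note that $\mathcal C$ lies in the unit disk centered at $(0,-\varepsilon)$, and the projection onto this disk is $\mathbf p(\omega)\in\mathcal C$. Then (4.2) follows because $\mathbf p(\omega_1)$ maximizes $p_1$ over $\mathcal C$. Finally, (4.3) holds because $p_1\ge\varepsilon$ and $0\le p_2\le1$ on the arc.

**Step 2: the last iterates, with $\sigma$ omitted.** Let $X_0=K+2\varepsilon R$. Call $(u,v)$ *admissible* if

$$v\ge1,\qquad u=v\tan\omega\ \text{ with }\omega\in[\omega_0,\omega_1),\qquad v^{\varepsilon/2}\le\tan\omega/\tan\omega_0.$$

Since $\tan\omega_1/\tan\omega_0\le\varepsilon^{-2}$, an admissible point has $v\le B$ and $u\le B/\varepsilon$. We generate admissible points backward from $(u_{m+1},v_{m+1})=(\tan\omega_0,1)$.

Suppose that $(u',v')=(u_{j+1},v_{j+1})$ is admissible with angle $\omega'$, and put $\tau=\tau_j$. For $\omega\in[\omega',\omega_1]$, define continuous functions $u(\omega)$ and $v(\omega)$ by

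$$U_\tau(X_0+u(\omega),\sin\omega)=X_0+u',\qquad v(\omega)=v'+\tau(\cos\omega-\varepsilon).$$

If $u(\omega_1)\ge v'\tan\omega_1$, we stop.

Otherwise $u(\omega_1)-u'<B/\varepsilon$. By (2.5) and $X_0\ge K$, this implies that $\tau\le4B/\varepsilon=\varepsilon K/2$. Consequently $u(\omega)=u'+\zeta\tau\sin\omega$, where $\zeta=\zeta(\omega)\in[1-\varepsilon/2,1]$. The expression

$$u(\omega)\cos\omega-v(\omega)\sin\omega=u'\cos\omega-v'\sin\omega+\tau\sin\omega\,[\varepsilon-(1-\zeta)\cos\omega]$$

is positive at $\omega'$ and negative at $\omega_1$. Let $\omega$ be a zero between them, and set $(u_j,v_j)=(u(\omega),v(\omega))$. The bracket is at least $\varepsilon/2$, so $1-\tan\omega'/\tan\omega\ge\varepsilon\tau/(2v')$. Hence

$$\frac{\tan\omega}{\tan\omega'}\ge1+\frac{\varepsilon\tau}{2v'}\ge\left(1+\frac\tau{v'}\right)^{\varepsilon/2}\ge\left(\frac{v_j}{v'}\right)^{\varepsilon/2},\tag{4.4}$$

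and $(u_j,v_j)$ is admissible.

Let $i\ge1$ be the smallest index reached. Multiplying the first inequalities in (4.4) gives $\prod_{j=i}^m(1+\varepsilon\tau_j/(2B))\le\varepsilon^{-2}$, and therefore

$$\tau_i+\cdots+\tau_m\le T_0.\tag{4.5}$$

Define $h(X,Y)=\phi(X-X_0,v_i-Y)$. By (4.1), the *reference points* $(X_0+u_j,v_i-v_j)$, $i\le j\le m+1$, are consecutive iterates (2.3) for $h$. Their norms are at most $2X_0$.

**Step 3: the true iterates.** Put $X_i=X_0+u_i$. For $j=i-1,\dots,1$, choose $X_j>X_{j+1}$ so that

$$U_{\tau_j}(X_j,\sin\omega_1+\sigma X_j)=X_{j+1},$$

and let $\Theta=X_1$. If $i>1$, the stopping condition and the monotonicity of $U_\tau$ give $X_{i-1}-X_0\ge v_i\tan\omega_1$. By (4.2), the points $(X_j,0)$, $j\le i$, are therefore the first $i$ iterates in the lemma.

For $i\le j\le m+1$, let $\delta_j$ be the distance between the iterate and its reference point, so that $\delta_i=0$. The full gradient at the iterate differs from $\nabla h$ at the reference point by at most $2(\delta_j+\sigma X_0)$. By (2.4),

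$$\delta_{j+1}+\sigma X_0\le(1+2\tau_j)(\delta_j+\sigma X_0),\qquad i\le j\le m.$$

With (4.5), this gives $\delta_j+\sigma X_0\le\sigma_0e^{2T_0}=\varepsilon^2/8$.

It follows that $Y_j\le B$ for $j\le m+1$ and that $X_0\le X_{m+1}\le X_0+1$. At iterate $m+1$, the derivative in $X$ is at least $\varepsilon/2$ and the derivative in $Y$ is at most $-(1-3\varepsilon)$. Hence $Y_{m+2}\ge(1-3\varepsilon)\tau_{m+1}\ge B/\varepsilon$, which proves (b). By (2.5), the last step decreases $X$ by at least $\varepsilon K/3\ge1+B/\varepsilon$, so

$$X_{m+2}\le X_0-B/\varepsilon.\tag{4.6}$$

Since $0\le\partial_Xh\le\sin\omega_1$, the $X_j$ decrease and $\Theta\le X_0+1+R(1+\sigma\Theta)$. Thus $\Theta\le4(K+R)$ and $\sigma\Theta\le\varepsilon^2/2\le1-\sin\omega_1$. The full derivative in $X$ is therefore at most 1 at every iterate, which proves (c). It also gives $\Theta\le X_0+1+R$, so that $\varepsilon\Theta\le X_0-B/\varepsilon$. Together with (4.3) and (4.6), this proves (a). □

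## 5. A lower bound for schedules.

For a gradient step, Lemma 4.1(c) would read $X_{j+1}\ge X_j-\tau_j$. ASL travels less far, by an amount that depends on the order of the steps. The next lemma retains enough of this saving in a form that does not depend on the order. Define

$$\psi(y)=y-y^2+y^3.$$

**Lemma 5.1.** *If $z_1>0$, $0<y_j\le1$, and $z_{j+1}\ge z_j^2/(z_j+y_j)$ for $1\le j\le m$, then*

$$1+\log z_1\le z_{m+1}+\sum_{j=1}^m\psi(y_j).$$

*Proof.* Let $\Phi(z)=z$ for $z\le1$ and $\Phi(z)=1+\log z$ for $z\ge1$. Since $\Phi$ is increasing and $1+\log z\le\Phi(z)\le z$, it suffices to show that

$$\Phi(z)-\Phi(z')\le\psi(y),\qquad z'=z^2/(z+y).$$

For $z\le1$ the left side is $yz/(z+y)$, which increases with $z$. For $z'\ge1$ it is $\log(1+y/z)$, which decreases with $z$. We may therefore assume that $z'\le1\le z=1+u$.

Put $\eta=y/(1+y)\le1/2$. By concavity, $z-z'=yz/(z+y)\le\eta+\eta^2u$. Maximizing over $u$, we obtain

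$$\Phi(z)-\Phi(z')\le\eta+\log(1+u)-(1-\eta^2)u\le\eta-\log(1-\eta^2)-\eta^2\le\eta+\eta^4.$$

Finally, $\psi(y)-\eta=y^4/(1+y)\ge\eta^4$. □

We now link copies of $h$ in a chain. Chains of two-variable terms appear in [15] and in the earlier work described in section 2.2 there. As in [13], the error is transferred at the longest steps. Let $r_0=2K/\varepsilon$ and

$$\chi(y)=\begin{cases}-\psi(y)-2\varepsilon y&\text{if }0<y<0.3,\\ 1+\log y-5\varepsilon&\text{if }y\ge0.3.\end{cases}$$

**Proposition 5.2.** *Let $t_1,\dots,t_N$ be a schedule, $\tau_j=t_j/3$, and $r\ge r_0$. Call $j$ a checkpoint if $\tau_j\ge0.3r$. Suppose that the $\tau_j$ sum to at most $\Lambda$ over each run of consecutive indices containing no checkpoint, and that $3(K+\Lambda)\le\sigma_0\kappa$. Then there is a problem in $\mathcal P(\kappa)$, with $n\le2N+2$ and $\mathbf x^*>\mathbf 0$, and a feasible $\mathbf x_1>\mathbf 0$ such that*

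$$\frac{\|\mathbf x_{N+1}-\mathbf x^*\|}{\|\mathbf x_1-\mathbf x^*\|}>\frac12\exp\left(\sum_{j=1}^N\chi(\tau_j/r)\right).\tag{5.1}$$

*If there are no checkpoints, the right side can be replaced by $1/2$.*

*Proof.* Let $\sigma=3/\kappa$. Cut the schedule after each checkpoint. This gives $Q\ge0$ pieces, each ending in a checkpoint, followed by a possibly empty tail. Each checkpoint has $\tau_j\ge K$. Applied to piece $q$, Lemma 4.1 provides $h_q$, $\Theta_q$, and a final second coordinate $Y^{(q)}$. Put

$$W_0=1,\qquad c_q=W_{q-1}/\Theta_q,\qquad W_q=c_qY^{(q)},$$

$$F(w_0,\dots,w_Q)=\frac\sigma2\|\mathbf w\|^2+\sum_{q=1}^Qc_q^2\,h_q\!\left(\frac{w_{q-1}}{c_q},\frac{w_q}{c_q}\right).$$

The terms with odd $q$ involve disjoint variables, as do those with even $q$. Hence $\nabla F$ has Lipschitz constant at most $2+\sigma\le3$, and $F/3$ gives a problem in $\mathcal P(\kappa)$ through (2.2). Its minimizer is $\mathbf 0$. A step $t_j$ for $F/3$ is a step $\tau_j$ for $F$.

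Start (2.3) at $(1,0,\dots,0)$. We claim that piece $q$ begins with $w_{q-1}=W_{q-1}$ and $w_q=\cdots=w_Q=0$. We also claim that every term of the sum except term $q$ vanishes at each point where this piece evaluates a gradient. A nonnegative term that vanishes has zero gradient, so by homogeneity $(w_{q-1},w_q)/c_q$ then follows the trajectory in Lemma 4.1.

The claims follow by induction over the steps:

- Term $q+1$ vanishes by Lemma 4.1(a) and (b), since $w_q\le\varepsilon W_q=\varepsilon c_{q+1}\Theta_{q+1}$.
- Later terms vanish because their arguments are zero.
- A term $p<q$ vanishes at the end of piece $p$ by Lemma 4.1(a). From then on the derivative in $w_{p-1}$ is $\sigma w_{p-1}\ge0$. Thus $w_{p-1}$ does not increase, and the term remains zero.

In the tail all terms vanish, and each step divides $w_Q$ by $1+\sigma\tau_j$. The final value of $w_Q$ is at least $e^{-\sigma\Lambda}W_Q>W_Q/2$.

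Let $k$ be the checkpoint of piece $q$, and let $J$ contain its other indices. Lemma 4.1(c) and Lemma 5.1, applied to the numbers $X_j/r$, give

$$1+\log\frac{\Theta_q}r\le\frac{K+1}r-\sum_{j\in J}\chi(\tau_j/r).$$

Since $(K+1)/r\le\varepsilon$ and $\log(1-3\varepsilon)\ge-4\varepsilon$,

$$\log\frac{W_q}{W_{q-1}}\ge\log\frac{(1-3\varepsilon)\tau_k}{\Theta_q}\ge\chi(\tau_k/r)+\sum_{j\in J}\chi(\tau_j/r).$$

The tail contributes only negative values of $\chi$, so summing over $q$ gives (5.1) for this trajectory.

To make the trajectory interior, replace $F(\mathbf w)$ by $F(\mathbf w-\eta\mathbf 1)$ and add $\eta\mathbf 1$ to the starting point. By (2.4), the iterates depend continuously on $\eta\ge0$. The strict inequality persists for small $\eta>0$. □

It remains to choose $r$. We do this by averaging against a power of $r$, which reduces the problem to the sign of one integral. Let $p=1.27$ and $\nu=1/p$.

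**Lemma 5.3.** *There are constants $c_0,C_0>0$ such that, for all $\tau>0$ and $r_1>r_0$,*

$$\int_{r_0}^{r_1}\chi(\tau/r)\,r^{\nu-1}dr\ge c_0\min\{\tau,r_1\}^\nu-C_0.\tag{5.2}$$

*Proof.* Let $H(z)=\int_z^\infty\chi(y)y^{-\nu-1}dy$. Elementary integration gives

$$0.3^\nu H(0)=p^2+p(1+\log0.3)-\frac{0.3p}{p-1}+\frac{0.09p}{2p-1}-\frac{0.027p}{3p-1}-\varepsilon\left(5p+\frac{0.6p}{p-1}\right).$$

Rounding each term downward, we find

$$0.3^\nu H(0)>1.6129-0.2591-1.4112+0.0742-0.0123-0.0010>0.\tag{5.3}$$

The function $\chi$ changes sign once, from negative to positive, at a point below 1. Hence $H\ge2c_1$ on $[0,1]$, where $2c_1=\min\{H(0),H(1)\}>0$.

If $\tau\le r_1$, the integral in (5.2) equals $\tau^\nu[H(\tau/r_1)-H(\tau/r_0)]$. Since $H$ is bounded and tends to zero at infinity, $\tau^\nu H(\tau/r_0)\le c_1\tau^\nu+C_1$ for some constant $C_1$. The integral is thus at least $c_1\tau^\nu-C_1$.

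If $\tau>r_1$, then $\chi(\tau/r)\ge1/2$ throughout, and the integral is at least $(r_1^\nu-r_0^\nu)/2$. □

The fourth and fifth terms in (5.3) come from the affine scaling. Without them the integral is negative, as (1.5) requires.

**Theorem 5.4.** *There is a constant $c>0$ such that $N(\kappa)\ge c\kappa^{1/1.27}$ for all $\kappa\ge1$.*

*Proof.* Since $N(\kappa)\ge1$, we may assume that $\kappa$ is large. Let $\Lambda=\sigma_0\kappa/6\ge K$, and consider a schedule with $N<c_0\Lambda^\nu/C_0$. We show that (1.3) fails.

If $\sum_j\tau_j\le\Lambda$, apply Proposition 5.2 with $r$ so large that there are no checkpoints.

Otherwise, choose $r_1$ with $\sum_j\min\{\tau_j,r_1\}=\Lambda$. Then $r_1\ge\Lambda/N>r_0$ for large $\kappa$. By (5.2) and the subadditivity of $y^\nu$,

$$\int_{r_0}^{r_1}\sum_{j=1}^N\chi(\tau_j/r)\,r^{\nu-1}dr\ge c_0\Lambda^\nu-C_0N>0.$$

Thus $\sum_j\chi(\tau_j/r)>0$ for some $r\in[r_0,r_1]$. For this $r$, the steps that are not checkpoints are smaller than $r_1$, so their total is at most $\Lambda$. Proposition 5.2 completes the proof. □

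*Remark.* Take $\kappa$ to be a large multiple of $N^{1.27}$ and use strong convexity. Every schedule of length $N$ then has a problem with

$$f(\mathbf x_{N+1})-f(\mathbf x^*)\ge c'N^{-1.27}\|\mathbf x_1-\mathbf x^*\|^2>0,$$

where $c'>0$ is absolute. Hence no schedule gives ASL the rate (1.5).

**Theorem 5.5.** *Fix $\theta>0$ and multiply the silver schedule (1.4) by $\theta$. There are $\kappa_\theta$ and $c_\theta>0$ such that, for every sufficiently large $N$, some problem in $\mathcal P(\kappa_\theta)$ with $n\le2N+2$ and some feasible $\mathbf x_1>\mathbf 0$ give*

$$\|\mathbf x_{N+1}-\mathbf x^*\|\ge e^{c_\theta N}\|\mathbf x_1-\mathbf x^*\|>0.$$

*Proof.* Since $\rho^\nu>2$, we can fix $l$ so that $r_1=\theta\rho^{l-1}/3$ satisfies $r_1>r_0$ and $c_02^{-l}r_1^\nu\ge4C_0$. We have $\tau_j\ge r_1$ whenever $2^l$ divides $j$. For $N\ge2^l$, there are at least $N/2^{l+1}$ such indices. Summing (5.2) over $j$ therefore gives at least $C_0N$, and some $r\in[r_0,r_1]$ satisfies

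$$\sum_j\chi(\tau_j/r)\ge\nu C_0N/r_1^\nu.$$

A run without checkpoints has fewer than $2^l$ steps, each smaller than $r_1$. Apply Proposition 5.2 with $\Lambda=2^lr_1$ and $\kappa_\theta=3(K+\Lambda)/\sigma_0$. □

## 6. An accelerated schedule.

We now prove the upper bound in (1.6). As in [1, 8], the schedule is recursive and contains occasional long steps. Here the long steps are placed so that the iterates stay close to the gradient flow.

In this section $f$ is convex with 1-Lipschitz gradient. For feasible $\mathbf x>\mathbf 0$, let $\mathbf d$ be the direction (1.2) with $\lambda=1/t$, and put

$$\mathbf g=\nabla f(\mathbf x),\qquad\bar{\mathbf x}=\mathbf x+\mathbf d,\qquad P=P(\mathbf x,t)=-\mathbf g^{\mathsf T}\mathbf d.$$

By [7, Proposition 2.3], $\|\mathbf d\|^2\le tP$. The first inequality below is of the type known for logarithmic-quadratic proximal methods [2].

**Lemma 6.1.** *For every $\mathbf z\in\mathcal F$,*

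$$t\mathbf g^{\mathsf T}(\bar{\mathbf x}-\mathbf z)\le-\mathbf d^{\mathsf T}(\bar{\mathbf x}-\mathbf z)+\min\{\|\mathbf d\|^2,\|\mathbf x-\mathbf z\|^2\},\tag{6.1}$$

$$\|\bar{\mathbf x}-\mathbf z\|^2\le\|\mathbf x-\mathbf z\|^2-2t(f(\mathbf x)-f(\mathbf z))+3tP.\tag{6.2}$$

*If $t\le1$, then $f(\bar{\mathbf x})\le f(\mathbf x)-P/2$. If $t\ge1$, then*

$$f(\bar{\mathbf x})-f(\mathbf z)\le\tfrac12\|\mathbf x-\mathbf z\|^2+\|\mathbf d\|^2,\qquad P(\mathbf x,t)\le2tP(\mathbf x,1).\tag{6.3}$$

*Proof.* By (2.1) and $\mathbf a^{\mathsf T}(\bar{\mathbf x}-\mathbf z)=0$,

$$(t\mathbf g+\mathbf d)^{\mathsf T}(\bar{\mathbf x}-\mathbf z)=\sum_i(d_i^-)^2(1-z_i/\bar x_i).$$

Term $i$ is at most $d_i^2$. It is positive only if $z_i<\bar x_i<x_i$, in which case $d_i^2\le(x_i-z_i)^2$. This proves (6.1), which in turn gives

$$\|\bar{\mathbf x}-\mathbf z\|^2\le\|\mathbf x-\mathbf z\|^2-2t\mathbf g^{\mathsf T}(\bar{\mathbf x}-\mathbf z)+\|\mathbf d\|^2.\tag{6.4}$$

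Convexity and $\|\mathbf d\|^2\le tP$ now yield (6.2).

Next, $f(\bar{\mathbf x})\le f(\mathbf x)-P+\|\mathbf d\|^2/2$. This proves the assertion for $t\le1$. With convexity, it also gives $f(\bar{\mathbf x})-f(\mathbf z)\le\mathbf g^{\mathsf T}(\bar{\mathbf x}-\mathbf z)+\|\mathbf d\|^2/2$, so the first part of (6.3) follows from (6.4).

Finally, the multiplier in (1.2) minimizes the convex function

$$Q_t(\mu)=\sum_i\int_0^{g_i-\mu a_i}\frac{\xi\,d\xi}{1+t\xi^+/x_i},$$

whose derivative is $\mathbf a^{\mathsf T}\mathbf d/t$. Each integrand is linear for $\xi\le0$, and increasing and concave for $\xi\ge0$. Since $P/t=\sum_iG_i^2/(1+tG_i^+/x_i)$, we obtain $\min Q_t\le P/t\le2\min Q_t$. The second part of (6.3) follows because $Q_t\le Q_1$ for $t\ge1$. □

Extend the restriction of $f$ to $\mathcal F$ by $+\infty$ outside $\mathcal F$. Let $\ell(\mathbf y)$ be the least norm of a subgradient of this extension at $\mathbf y\in\mathcal F$, and let $S_t$ be its gradient flow. For $\mathbf y,\mathbf z\in\mathcal F$, we have $f(\mathbf y)-f(\mathbf z)\le\ell(\mathbf y)\|\mathbf y-\mathbf z\|$. We use the following standard estimates for $t>0$ [5, Chapter III]:

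$$\|S_t\mathbf y-\mathbf z\|^2\le\|\mathbf y-\mathbf z\|^2+2t(f(\mathbf z)-f(S_t\mathbf y)),\tag{6.5}$$

$$\|S_t\mathbf y-\mathbf y\|\le t\ell(\mathbf y),\qquad\ell(S_t\mathbf z)\le\ell(\mathbf y)+\|\mathbf z-\mathbf y\|/t.\tag{6.6}$$

Suppose that a schedule with sum $T$ carries $\mathbf x$ to $\hat{\mathbf x}$. Define its *error* $E\ge0$ by $E^2=3\sum_kt_kP(\mathbf x_k,t_k)$. At each step, add (6.5), with $\mathbf z$ the current iterate, to (6.2), with $\mathbf z$ the next point on the flow. The function values cancel, and summation gives

$$\|\hat{\mathbf x}-S_T\mathbf y\|^2\le\|\mathbf x-\mathbf y\|^2+E^2\qquad\text{for all }\mathbf y\in\mathcal F.\tag{6.7}$$

We measure errors relative to

$$V_T(\mathbf x)=\inf_{\mathbf y\in\mathcal F}\{D(\mathbf x,\mathbf y)+T\ell(\mathbf y)\},\qquad D(\mathbf x,\mathbf y)=\|\mathbf x-\mathbf y\|+\sqrt{(f(\mathbf x)-f(\mathbf y))^+}.$$

The function $D$ satisfies the triangle inequality. As functions of $T$, $V_T$ is nondecreasing and $V_T/T$ is nonincreasing. Moreover,

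$$\ell(S_t\mathbf x)\le V_t(\mathbf x)/t,\qquad P(\mathbf x,1)\le9V_1(\mathbf x)^2.\tag{6.8}$$

The first inequality follows from (6.6). For the second, take $t=1$, any $\mathbf y\in\mathcal F$, and $v=D(\mathbf x,\mathbf y)+\ell(\mathbf y)$. Then

$$P/2\le f(\mathbf x)-f(\bar{\mathbf x})\le(f(\mathbf x)-f(\mathbf y))^++\ell(\mathbf y)(\|\mathbf x-\mathbf y\|+\sqrt P)\le v^2+v\sqrt P,$$

so $\sqrt P\le3v$.

For $T\ge1$ and $0<\delta\le1$, call a schedule with sum $T$ a *$(T,\delta)$-block* if, for every problem and every feasible $\mathbf x>\mathbf 0$,

$$E\le\delta V_T(\mathbf x),\qquad f(\hat{\mathbf x})-f(S_T\mathbf x)\le\delta V_T(\mathbf x)^2.\tag{6.9}$$

By (6.7) and (6.8), a block satisfies

$$D(\hat{\mathbf x},S_T\mathbf x)\le2\sqrt\delta\,V_T(\mathbf x),\qquad V_R(\hat{\mathbf x})\le(R/T+2\sqrt\delta)V_T(\mathbf x)\quad(R>0).\tag{6.10}$$

**Lemma 6.2.** *For $T\ge1$ and $0<\delta\le1$, there is a $(T,\delta)$-block with $O(T/\delta^2)$ steps.*

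*Proof.* Let $\eta=1/\lceil5/\delta\rceil$ and use $18\lceil T\rceil/\eta^2$ equal steps, each of size $t\le\eta^2/18$. Given $\mathbf y\in\mathcal F$, put $v=D(\mathbf x,\mathbf y)+T\ell(\mathbf y)$. By (6.6) and (6.7), $\|\hat{\mathbf x}-\mathbf y\|\le v+E$. Lemma 6.1 gives

$$E^2\le6t(f(\mathbf x)-f(\hat{\mathbf x}))\le6t\,[v^2+\ell(\mathbf y)(v+E)]\le\frac{\eta^2}3(2v^2+vE).$$

Hence $E\le\eta v$, and so $E\le\eta V$, where $V=V_T(\mathbf x)$.

By (6.6)–(6.8), the iterate at time $(1-\eta)T$ is within $\eta V+\eta V/(1-\eta)\le3\eta V$ of $\mathbf z=S_T\mathbf x$. Sum (6.2) over the remaining steps. Since the function values do not increase,

$$2\eta T(f(\hat{\mathbf x})-f(\mathbf z))\le10\eta^2V^2.$$

This proves (6.9). □

Fix an integer $M\ge120$ such that

$$4\cdot16^3M^{1/4}+19\le(M+2)/4,\tag{6.11}$$

and put $\theta=1/(M+2)$ and $\delta_0=(10M)^{-2}$.

**Lemma 6.3.** *Suppose that $0<\delta\le\delta_0$, $R=\theta T$, and $\delta R\ge1$. Let $R_l=32^{1-l}R$ for $2\le l\le m$, where $m$ is the largest index with $32^{1-m}R\ge1$. Let $R_1=2R-\delta R-\sum_{l=2}^mR_l$, so that $R\le R_1\le2R$. The following concatenation is a $(T,\delta)$-block:*

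1. *an $(R,\delta_k)$-block for each $k=1,\dots,M$, where $\delta_k=\min\{\delta_0,\delta k^{1/4}/16\}$;*
2. *an $(R_l,2^{-l}\delta)$-block for each $l=1,\dots,m$;*
3. *one step of size $t=\delta R$.*

*Proof.* The steps sum to $T$. Let $V=V_T(\mathbf x)$. We show that each part contributes at most $\delta^2V^2/4$ to $E^2$.

For part 1, let $\mathbf x^k$ be the point reached after $k$ blocks. We claim that

$$V_R(\mathbf x^k)\le4V/(k+1),\qquad0\le k\le M.\tag{6.12}$$

This is clear for $k=0$. If it holds for all indices below $k$, the squared error of the first $k$ blocks is at most

$$\sum_{j=1}^k\frac{16\delta_j^2V^2}{j^2}\le\frac{\delta^2V^2}{16}\sum_{j\ge1}j^{-3/2}\le\frac{\delta^2V^2}4.$$

Let $\mathbf y=S_R\mathbf x^{k-1}$. If $k=1$, then $R\ell(\mathbf y)\le V$. If $k\ge2$, compare $\mathbf x^{k-1}$ with $S_{(k-1)R}\mathbf x$. By (6.6)–(6.8), $R\ell(\mathbf y)\le V/(k-1)+\delta V$. In either case, (6.10) gives $D(\mathbf x^k,\mathbf y)\le8\sqrt{\delta_0}V$. Therefore

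$$V_R(\mathbf x^k)\le\frac{3V}{k+1}+9\sqrt{\delta_0}\,V\le\frac{4V}{k+1},$$

which proves (6.12) and the bound for part 1.

For part 2, set $R_{m+1}=1$. Let $u_l$ be the value of $V_{R_l}/R_l$ after $l-1$ blocks of this part. By (6.12), $u_1\le4V/(MR)$. Since $R_l/R_{l+1}\le64$, (6.10) gives

$$u_{l+1}\le(1+128\cdot2^{-l/2}\sqrt\delta)\,u_l.$$

The product of these factors is at most $e^{31/M}<2$, so $u_l\le8V/(MR)$ for $l\le m+1$. The contribution to $E^2$ is at most $\sum_l4^{-l}\delta^2(16V/M)^2\le\delta^2V^2/4$.

For part 3, let $\mathbf x'$ be the point before the last step. By (6.3) and (6.8),

$$3tP(\mathbf x',t)\le54t^2u_{m+1}^2\le3456\,\delta^2V^2/M^2\le\delta^2V^2/4.$$

Thus $E\le\delta V$. Finally, the last direction has $\|\mathbf d\|\le\delta V$, and

$$\|\mathbf x'-S_T\mathbf x\|\le\delta V+tV/(T-t)\le2\delta V.$$

By (6.3), $f(\hat{\mathbf x})-f(S_T\mathbf x)\le3\delta^2V^2\le\delta V^2$. □

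Part 3 covers the fraction $\theta\delta$ of the total time in one iteration. We next show that this outweighs the cost of the higher accuracy required of some subblocks.

**Lemma 6.4.** *There are absolute constants $A$ and $\beta\in(0,1)$ such that, for every $T\ge1$, there is a $(T,\delta_0)$-block with at most $AT^\beta$ steps.*

*Proof.* Let $\gamma=\theta\delta_0^4/2$ and $w(\delta)=1+\gamma\delta^{-3}$. We prove that $A'T^\beta w(\delta)$ steps suffice for all $T\ge1$ and $\delta\le\delta_0$, with a suitable constant $A'$.

Denote the parameters of the subblocks in Lemma 6.3 by $(\theta_iT,\delta_i')$. Then $\sum_i\theta_i=1-\theta\delta$, and by (6.11),

$$\sum_i\theta_i(\delta_i')^{-3}\le\delta_0^{-3}+\theta\delta^{-3}\left(16^3\sum_{k=1}^Mk^{-3/4}+16+\sum_{l\ge2}32^{1-l}8^l\right)\le\delta_0^{-3}+\frac{\delta^{-3}}4.$$

If $\delta\ge\delta_0/2$, then $\gamma\delta_0^{-3}\le\theta\delta$. Otherwise, $\delta_0^{-3}\le\delta^{-3}/8$. In both cases,

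$$\sum_i\theta_iw(\delta_i')\le1+\gamma\delta^{-3}/2\le(1-\gamma/4)w(\delta),\tag{6.13}$$

where the last inequality uses $w(\delta)\le2\delta^{-3}$. Also,

$$\sum_i(\theta_i^\beta-\theta_i)\frac{w(\delta_i')}{w(\delta)}\le(16^3M+16)(\theta^\beta-\theta)+\sum_{l\ge2}8^l\left[(32^{1-l}\theta)^\beta-32^{1-l}\theta\right].$$

The right side is independent of $T$ and $\delta$. It is finite for $\beta\ge4/5$ and tends to zero as $\beta\uparrow1$, by dominated convergence. Fix $\beta<1$ for which it is at most $\gamma/8$. By (6.13),

$$\sum_i\theta_i^\beta w(\delta_i')\le(1-\gamma/8)w(\delta).\tag{6.14}$$

We now use induction on $\lceil T\rceil$. If $\theta\delta T<1$, Lemma 6.2 gives a block with $O(T/\delta^2)=O(T^\beta\delta^{-3})$ steps. This is at most $A'T^\beta w(\delta)$ when $A'\ge8/\gamma$ is large enough. Otherwise we apply Lemma 6.3. Its subblocks have sums in $[1,T/2]$, so by the induction hypothesis and (6.14), the number of steps is at most

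$$1+(1-\gamma/8)A'T^\beta w(\delta)\le A'T^\beta w(\delta).\qquad□$$

**Theorem 6.5.** *There are absolute constants $C$ and $\beta<1$ such that $N(\kappa)\le C\kappa^\beta$ for all $\kappa\ge1$.*

*Proof.* Consider a problem in $\mathcal P(\kappa)$ and the block of Lemma 6.4 with $T=8\kappa$. Since $\ell(\mathbf x^*)=0$, we have $V=V_T(\mathbf x)\le D(\mathbf x,\mathbf x^*)$. For $\mathbf y=S_T\mathbf x$, strong convexity gives $\|\mathbf y-\mathbf x^*\|\le\kappa\ell(\mathbf y)$ and $f(\mathbf y)-f(\mathbf x^*)\le\kappa\ell(\mathbf y)^2$. Hence $D(\mathbf y,\mathbf x^*)\le2\kappa\ell(\mathbf y)\le V/4$. By (6.10),

$$D(\hat{\mathbf x},\mathbf x^*)\le(2\sqrt{\delta_0}+\tfrac14)V\le\tfrac12D(\mathbf x,\mathbf x^*).\tag{6.15}$$

Begin the schedule with one step $t=1$, and put $\Delta_k=\|\mathbf x_k-\mathbf x^*\|$. The optimality of $\mathbf x^*$ and the Lipschitz condition give $\nabla f(\mathbf x_1)^{\mathsf T}(\mathbf x_2-\mathbf x^*)\ge-\Delta_1\Delta_2$. By (6.1) with $\mathbf z=\mathbf x^*$,

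$$\Delta_2^2\le2\Delta_1\Delta_2+\Delta_1^2.$$

Thus $\Delta_2\le3\Delta_1$ and $\|\mathbf d_1\|\le4\Delta_1$, and (6.3) yields $D(\mathbf x_2,\mathbf x^*)\le8\Delta_1$. By (6.15), four copies of the block now give (1.3). The total length is at most $1+4A(8\kappa)^\beta$. □

Repeating this schedule reduces the distance to the solution by a factor $\epsilon\le1/2$ in $O(\kappa^\beta\log(1/\epsilon))$ iterations. Neither nondegeneracy nor multiplier uniqueness is needed.

## 7. Conclusions.

ASL remains interior by adding the nonnegative excess (2.1) to a gradient step, and this has a provable cost. Theorem 3.1 gives a quadratic problem and a starting point where no parameter rule or line search lets ASL keep pace with gradient projection. For unit steps and parameters fixed in advance, Theorems 5.4 and 6.5 place the optimal exponent of $\kappa$ strictly between the silver exponent and 1. Theorem 5.5 shows that the silver schedule cannot be repaired by rescaling.

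The exact exponent is not determined here, and the value of $\beta$ produced by our proof is very close to 1. Theorem 5.4 does not cover adaptive parameters or damped steps. The examples have growing dimension, and those of section 5 involve very large constants, so they do not conflict with the favorable iteration counts reported in [7].

## REFERENCES

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization*, Math. Program. (2025).

[2] A. Auslender, M. Teboulle, and S. Ben-Tiba, *Interior proximal and multiplier methods based on second order homogeneous kernels*, Math. Oper. Res., 24 (1999), pp. 645–668.

[3] J. Barzilai and J. M. Borwein, *Two point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[4] J. Bok and J. M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes*, in Proceedings of the Conference on Learning Theory, 2025; arXiv:2412.05497.

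[5] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[6] Y. H. Dai and R. Fletcher, *New algorithms for singly linearly constrained quadratic programs subject to lower and upper bounds*, Math. Program., 106 (2006), pp. 403–421.

[7] M. D. Gonzalez-Lima, W. W. Hager, and H. Zhang, *An affine-scaling interior-point method for continuous knapsack constraints with application to support vector machines*, SIAM J. Optim., 21 (2011), pp. 361–390.

[8] B. Grimmer, K. Shu, and A. L. Wang, *Accelerated gradient descent via long steps*, arXiv:2309.09961, 2023.

[9] W. W. Hager, B. A. Mair, and H. Zhang, *An affine-scaling interior-point CBB method for box-constrained optimization*, Math. Program., 119 (2009), pp. 1–32.

[10] W. W. Hager and H. Zhang, *An affine scaling method for optimization problems with polyhedral constraints*, Comput. Optim. Appl., 59 (2014), pp. 163–183.

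[11] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100, 2026.

[12] K. Liu and Y. Ye, *Silver rate is (almost) optimal for gradient descent: The strongly convex case*, arXiv:2609.26873, 2026.

[13] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418, 2026.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[15] Y. Ye and K. Liu, *Silver rate is (almost) optimal for gradient descent*, arXiv:2609.09152, 2026.
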